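# Tight Bounds on the Utility Gain of Asymmetric Differential Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Asymmetric differential privacy (ADP) keeps only one of the two inequalities of differential privacy (DP). It permits one-sided error and improves several standard mechanisms by small constant factors. However, it has been unclear how much accuracy the relaxation can gain in general. This paper determines the largest possible gain for three classes of queries on $n$ records. First, for every set of counting queries and every norm, ADP gains at most a factor of 2 on large datasets, and this factor is tight. Second, for top-1 queries over weighted counts, an $\epsilon$-ADP mechanism with error $\alpha$ yields an $\epsilon$-DP mechanism with error $O(\sqrt{\alpha n}+\epsilon n)$, and both terms are necessary. Third, there is a query of sensitivity one that ADP answers with error $O(1/\epsilon)$, while DP needs error $\Omega(n)$. Finally, we separate pure ADP from $(\epsilon,\delta)$-DP, with errors $O(1/\epsilon)$ and $\Omega(\sqrt{n/\epsilon})$. The main tool for the separations is an asymmetric version of the exponential mechanism.

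## 1 INTRODUCTION

Differential privacy [7] requires that no output becomes much more likely when a record is added, and also when a record is removed. Takagi, Cao, and Yoshikawa [17] observed that these two requirements together rule out one-sided error, which one needs to announce that a location is certainly safe during an epidemic. They introduced asymmetric differential privacy. When visiting a location is sensitive and not visiting it is not, ADP retains only the first requirement.

They also found that the relaxation improves accuracy: by a factor of $\sqrt2$ for one count, and by $2\sqrt2$ for the noise in their top-$k$ mechanisms. They left open the optimal ADP error for a count, and whether ADP helps for other queries. Behind both is the question that a curator must answer before giving up half of the guarantee: *how much accuracy can the asymmetry gain?* Comparing particular mechanisms cannot settle it, because the question concerns the best mechanism under each definition.

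This paper answers the question. Table 1 shows that the answer depends sharply on the type of query.

| Query with $\epsilon$-ADP error at most $\alpha$ | Optimal DP error, for the worst such query | Theorems |
|---|---|---|
| Counting queries, large $n$ | $2\alpha$, up to arbitrarily small slack | 1, 2 |
| Top-1 query over weighted counts | $\Theta(\sqrt{\alpha n}+\epsilon n)$ | 4, 5 |
| Sensitivity-one query | $\Theta(n)$, already for $\alpha=O(1/\epsilon)$ | 6 |
| Sensitivity-one query, with $\delta>0$ allowed for DP | $\Omega(\sqrt{n/\epsilon})$, already for $\alpha=O(1/\epsilon)$ | 7 |

**Table 1: Summary of results. The theorems give the parameter ranges.**

The reason for these differences is as follows. Under DP, $t$ additions or removals can lead to only about $e^{\epsilon t}$ reliably distinguishable answers. ADP imposes this limit on additions alone. For counting queries, a removal is the mirror image of an addition, so little is gained. For other queries, the answer can be encoded in the set of *unvisited* locations, and an ADP mechanism can read it. The difficulty is to remain accurate on every dataset, including those in which exponentially many candidate sets are almost unvisited.

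We make three contributions.

- We convert any ADP mechanism for counting queries into a DP mechanism with two black-box calls, and show that the resulting factor of 2 is optimal.
- We introduce the asymmetric exponential mechanism. With it and a matching conversion, we determine the largest gap for top-1 queries up to a constant factor.
- We show that the gap for sensitivity-one queries is as large as possible, and that a polynomial gap remains against $(\epsilon,\delta)$-DP.

### 1.1 Related Work

ADP is closely related to one-sided differential privacy [6], which also uses exponential noise to gain a constant factor on histograms. Both definitions admit mechanisms in the style of Mangat's randomized response [14], and gains in the local model were studied by Murakami and Kawamoto [16]. Known impossibility results for two-sided privacy concern hard constraints on the output, such as the absence of false positives [17] or the validity of a posting schedule [11]. We compare expected errors, without such constraints. We are not aware of an earlier tight bound on the gain of ADP for any class in Table 1.

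The closest work is by Ghazi et al. [9]. They proved that subsampling turns a one-sided mechanism into a DP mechanism, and applied this to combinatorial optimization. Theorem 4 combines their idea with the standard argument that stability implies generalization [1]. Theorem 5 shows that no conversion, by subsampling or otherwise, has a better worst-case guarantee.

We borrow several other tools. Lemma 1 adapts the reduction to data-independent noise of Bhaskara et al. [3]. The lower bounds use the packing argument of Hardt and Talwar [12]. The tent-shaped queries in Section 6 follow De [5], who used them to separate pure from approximate DP. Our mechanism modifies the exponential mechanism [15]. The choosing mechanism [2] also pays only for a short list of candidates, but it needs $\delta>0$.

## 2 BACKGROUND

We first recall the two privacy definitions and then describe the queries. Table 2 lists the notation. Throughout, $0<\epsilon\le1/2$, and $O$, $\Omega$, and $\Theta$ hide absolute constants.

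| Symbol | Meaning |
|---|---|
| $\mathcal X\subseteq\{0,1\}^d$ | The universe of records; it contains the zero record. |
| $D=(a_1,\dots,a_n)\in\mathcal X^n$ | A dataset. |
| $m$, $f$ | A randomized mechanism and a query. |
| $x=\sum_i a_i$ | The histogram of $D$. |
| $x(c)=\sum_{v\in c}x_v$ | The number of visits to a set $c$ of locations. |
| $\mathbf 1_c$, $\mathbf 1_v$, $\mathbf 1$ | Indicator vectors of a set, one location, and all locations. |
| $(t)_+$ | $\max\{t,0\}$. |

**Table 2: Notation.**

### 2.1 Differential Privacy

**Definition 1 (DP).** A mechanism $m$ is *$(\epsilon,\delta)$-DP* if
$$\Pr[m(D)\in S]\le e^\epsilon\Pr[m(D')\in S]+\delta$$
for every event $S$, whenever one of $D,D'$ is obtained from the other by replacing one record with the zero record. We write $\epsilon$-DP when $\delta=0$.

This is the add/remove version of DP. It is implied by the version with arbitrary replacements, so our lower bounds hold for both. Conversely, $\epsilon$-DP protects arbitrary replacements with parameter $2\epsilon$. For datasets $g$ steps apart, iterating the definition gives
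$$\Pr[m(D)\in S]\le e^{g\epsilon}\big(\Pr[m(D')\in S]+g\delta\big).\tag{1}$$

### 2.2 Asymmetric Differential Privacy

We use the policy adopted in the applications of [17]: the value 1 is sensitive and 0 is not. Write $D\to D'$ if $D'$ is obtained by changing some ones of a single record of $D$ to zeros.

**Definition 2 (ADP [17]).** A mechanism $m$ is *$\epsilon$-ADP* if $\Pr[m(D)\in S]\le e^\epsilon\Pr[m(D')\in S]$ for all $S$ and all $D\to D'$.

Our conversions hold for every universe. Our separations use *one-location records*, $\mathcal X=\{0,\mathbf 1_1,\dots,\mathbf 1_d\}$, as in monitoring at a designated time [17, Section 5.3.2]. In this universe, ADP is exactly one of the two inequalities of DP.

### 2.3 Queries

For a query $f$ with values in a normed space, the *error* of $m$ is $\max_D\mathbb E\|m(D)-f(D)\|$. The *root mean squared error* is $\max_D(\mathbb E\|m(D)-f(D)\|^2)^{1/2}$. The query has *sensitivity one* if zeroing a record changes it by at most 1 in norm.

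A *set of counting queries* is a map $f(D)=\sum_iq(a_i)$, where $q:\mathcal X\to\mathbb R^k$ is arbitrary.

A *top-1 query* has finitely many candidates $y$. Each has a weighted count $f_y(D)=\sum_iq_y(a_i)$, where $q_y:\mathcal X\to[0,1]$ and $q_y(0)=0$. The mechanism outputs a candidate, and its error is
$$\max_D\Big(\max_yf_y(D)-\mathbb E f_{m(D)}(D)\Big).$$

## 3 THEORETICAL BOUND FOR COUNTING QUERIES

Laplace noise is the difference of two exponential variables. Here we show that every ADP mechanism for counting queries can be symmetrized in the same way. We then show that the resulting loss is optimal.

### 3.1 From ADP to DP

List the nonzero records as $b_1,\dots,b_N$. Put $g_l=q(b_l)-q(0)$ and $\Delta=\max_l\|g_l\|$. Fix $0<\gamma\le1$, and assume in this section that
$$n\ge2TN,\qquad T=\Big\lceil\frac2{\gamma\epsilon}\ln\frac{2N}{\gamma^2\epsilon}\Big\rceil.\tag{2}$$

**Lemma 1.** *Let $m$ be $\epsilon$-ADP with error $\alpha$. There is a random vector $Z$ with $\mathbb E\|Z\|\le\alpha+\gamma\Delta$ such that, for all $l$ and $S$,*
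$$\Pr[Z+g_l\in S]\le e^{(1+\gamma)\epsilon}\Pr[Z\in S].\tag{3}$$
*The same statement holds for root mean squared error, with $(\mathbb E\|Z\|^2)^{1/2}$ in place of $\mathbb E\|Z\|$. If $m$ is $\epsilon$-DP, then (3) also holds for $-g_l$.*

**Proof.** For $w\in\mathbb Z^N$, let $\bar w$ be $w$ with each coordinate clipped to $[-T,T]$. The dataset $D_w$ has one block of $2T$ rows for each $l$. The first $T+\bar w_l$ rows of block $l$ equal $b_l$, and all other rows are zero. Thus $f(D_w)=f(D_0)+\sum_l\bar w_lg_l$.

Draw $W\in\mathbb Z^N$ with probability $p(w)\propto e^{-\gamma\epsilon\|w\|_1}$, and put
$$Z=m(D_W)-F(W),\qquad F(w)=f(D_0)+\sum_lw_lg_l.$$

Fix $l$, and let $w'$ denote $w$ with coordinate $l$ decreased by one. Either $D_w=D_{w'}$, or $D_{w'}$ is obtained by zeroing one record of $D_w$. Also $p(w)\le e^{\gamma\epsilon}p(w')$. Hence
$$\begin{aligned}\Pr[Z+g_l\in S]&=\sum_wp(w)\Pr[m(D_w)-F(w')\in S]\\&\le e^{(1+\gamma)\epsilon}\sum_wp(w')\Pr[m(D_{w'})-F(w')\in S],\end{aligned}$$
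which is (3). Under DP, the same calculation applies when coordinate $l$ is increased.

For accuracy, write
$$Z=\big(m(D_W)-f(D_W)\big)+\sum_l(\bar W_l-W_l)g_l.$$
Since $\Pr[|W_l|>t]\le2e^{-\gamma\epsilon t}$, integration gives $\mathbb E(\bar W_l-W_l)^2\le4e^{-\gamma\epsilon T}/(\gamma\epsilon)^2\le(\gamma/N)^2$. Minkowski's inequality now gives both accuracy bounds. Q.E.D.

**Theorem 1.** *Assume (2). If a set of counting queries has an $\epsilon$-ADP mechanism with error $\alpha$ in some norm, then it has a $(1+\gamma)\epsilon$-DP mechanism with error at most $2(\alpha+\gamma\Delta)$. For Euclidean root mean squared error, the factor 2 can be replaced by $\sqrt2$.*

**Proof.** Output $f(D)+Z-Z'$, where $Z$ and $Z'$ are independent copies of the vector in Lemma 1.

Suppose $f(D)=f(D')+g_l$. The output on $D$ is $f(D')+(Z+g_l)-Z'$, so applying (3) to $Z$ gives one inequality of DP. The output on $D'$ is $f(D)+Z-(Z'+g_l)$, so applying (3) to $Z'$ gives the other.

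The triangle inequality bounds the error. In the Euclidean case, $\mathbb E\|Z-Z'\|^2\le2\mathbb E\|Z\|^2$. Q.E.D.

*Remark.* For one count, the least root mean squared error of additive $\epsilon$-DP noise is $(1-o(1))\sqrt2/\epsilon$ as $\epsilon\to0$. This follows by rounding the noise to an integer and using the optimality of geometric noise [8]. By Theorem 1, ADP therefore needs $(1-o(1))/\epsilon$ on large datasets. So the debiased asymmetric Laplace mechanism of [17] is asymptotically optimal, and the value $\sqrt2/(2\epsilon)$ discussed in [17, Section 5.1] cannot be reached.

### 3.2 Tightness

**Theorem 2.** *Consider the histogram of one-location records in the maximum norm. An $\epsilon$-ADP mechanism has error at most $\frac{\ln d}{2\epsilon}+\frac1\epsilon$. Under (2), every $\epsilon$-DP mechanism has error at least $\frac{\ln d}{(1+\gamma)\epsilon}-O(1/\epsilon)$.*

**Proof.** Put $t=(\ln d)/(2\epsilon)$. Add $\lambda_v-t$ to each count, where the $\lambda_v$ are independent exponential variables of rate $\epsilon$. This is $\epsilon$-ADP, and its error is at most $t+\sum_v\mathbb E(\lambda_v-2t)_+=t+1/\epsilon$.

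Given a DP mechanism, take $Z$ from Lemma 1 and put $\epsilon'=(1+\gamma)\epsilon$. For an integer $j\ge1$, let $U=(-j,j)^d$. The $2d$ sets
$$\{z\in U:z_v\ge0\}+j\mathbf 1_v,\qquad\{z\in U:z_v\le0\}-j\mathbf 1_v$$
are disjoint. Applying (3) repeatedly in both directions gives $d\,e^{-\epsilon'j}\Pr[Z\in U]\le1$. Hence
$$\mathbb E\|Z\|_\infty\ge\sum_{1\le j\le(\ln d)/\epsilon'}\Big(1-\frac{e^{\epsilon'j}}d\Big)\ge\frac{\ln d}{\epsilon'}-O(1/\epsilon).$$
Since $\Delta=1$, the claim follows. Q.E.D.

## 4 A NEW MECHANISM

We now introduce the mechanism behind the separations. We then construct a family of routes on which ADP and DP behave differently.

From here on, except in Section 5.1, records are one-location records. We write $x^+$ for any histogram $x+\mathbf 1_v$.

### 4.1 Asymmetric Exponential Mechanism

ADP allows the probability of an output to fall quickly when a record is added, provided that the other probabilities rise slowly. We use this freedom to impose steep penalties on candidates with low scores.

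**Definition 3 (Asymmetric exponential mechanism).** Let $\eta=\epsilon/30$ and $B,J\ge1$. Suppose that each of finitely many candidates $y$ has a score $s_y(x)$ and a penalty $\pi_y(x)\ge0$ satisfying, for all $x$ and $x^+$:

- **(C1)** $|s_y(x^+)-s_y(x)|\le2$.
- **(C2)** $-5\le\pi_y(x^+)-\pi_y(x)\le3+B$, and the upper bound is 3 when $s_y(x)\ge1$.
- **(C3)** $\sum_ye^{-\eta\pi_y(x)}\le J$.

Give $y$ the weight $w_y(x)=e^{\eta(s_y(x)-\pi_y(x))}$. Add a candidate $\bot$ with score 0 and weight $2BJ$. The mechanism outputs a candidate $\hat y$ with probability proportional to its weight.

**Theorem 3.** *The mechanism is $(\epsilon/2)$-ADP. With $s^*=\max\{0,\max_y(s_y-\pi_y)\}$, it satisfies*
$$\mathbb E\,e^{-\eta s_{\hat y}}\le3BJ\,e^{-\eta s^*},\qquad\mathbb E\,s_{\hat y}\ge s^*-\frac{\ln(3BJ)}\eta.\tag{4}$$

**Proof.** Let $W(x)$ be the total weight, including that of $\bot$. By (C1) and (C2), passing from $x$ to $x^+$ multiplies each weight by at most $e^{7\eta}$. It multiplies $w_y$ by at least $1-5\eta$ if $s_y(x)\ge1$, and by at least $1-5\eta-B\eta$ otherwise. By (C3), the candidates $y\ne\bot$ with $s_y(x)<1$ have total weight at most $e^\eta J\le2J$. Since $W(x)\ge2BJ$,
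$$W(x^+)\ge(1-5\eta)W(x)-2BJ\eta\ge(1-6\eta)W(x)\ge e^{-8\eta}W(x).$$
Thus each output probability increases by a factor of at most $e^{15\eta}=e^{\epsilon/2}$.

Next, $\mathbb E\,e^{-\eta s_{\hat y}}=(2BJ+\sum_ye^{-\eta\pi_y})/W\le3BJ/W$, and $W\ge e^{\eta s^*}$. This proves the first bound in (4). Jensen's inequality gives the second. Q.E.D.

The loss in (4) is logarithmic in the steepness $B$ and in $J$. In our applications, $J$ is far smaller than the number of candidates.

### 4.2 Routes

Arrange $d=LQ$ locations in $L$ groups of size $Q$. A *route* is a set containing one location from each group. Put $\tau=2^{-33}$. The next lemma is a form of list recovery for random codes.

**Lemma 2.** *Let $Q\ge2^{10}$, and let $G$ contain at least half of all routes. There is a family $\mathcal C\subseteq G$ of $2^L$ routes with the following properties.*

*(a) Distinct routes of $\mathcal C$ share at most $L/2$ locations.*

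*(b) For every real $h>0$ and every $x\ge0$ with $\|x-h\mathbf 1\|_1\le\tau hd$, at most $2Q$ routes $c\in\mathcal C$ have $x(c)\le3hL/4$.*

**Proof.** Draw $2^L$ independent uniform routes from $G$. Compared with a uniform unrestricted route, this at most doubles the probability of any event about one route.

A given pair shares at least $L/2$ locations with probability at most $2\cdot2^LQ^{-L/2}\le2\cdot16^{-L}$. So, except with probability $4^{-L}$, the routes are distinct and satisfy (a).

Fix a set $X$ of at most $8\tau d=2^{-30}d$ locations. For an unrestricted route, $|c\cap X|$ is a sum of independent indicators with mean at most $2^{-30}L$. By the Chernoff bound, a sampled route has $|c\cap X|\ge L/8$ with probability at most
$$2(8e\cdot2^{-30})^{L/8}\le4^{-L}.$$
The probability that $2Q$ sampled routes do so is at most $(2^L4^{-L})^{2Q}=2^{-2d}$. There are at most $2^d$ sets $X$, and $4^{-L}+2^{-d}<1$. Hence some family satisfies (a) and has fewer than $2Q$ such routes for every $X$.

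For $x$ as in (b), the set $X=\{v:x_v\le7h/8\}$ has at most $8\tau d$ elements. A route with $|c\cap X|<L/8$ has $x(c)>(7/8)^2hL>3hL/4$. Q.E.D.

For an integer $h\ge1$ with $hd\le n$, let $D^\top$ have $h$ records at every location and zeros in the remaining rows. Let $D^c$ be obtained by zeroing the $hL$ records on route $c$. Its histogram is
$$x^c=h(\mathbf 1-\mathbf 1_c).$$
A DP mechanism cannot identify the unvisited route.

**Lemma 3.** *Let $m$ be $(\epsilon',\delta)$-DP, where $\epsilon'h\le1/2$, $L\ge8$, and $\delta\le e^{-L/2}/(4n)$. If the events $S_c$ are disjoint, then the average of $\Pr[m(D^c)\in S_c]$ over $c\in\mathcal C$ is at most $1/2$. This also holds if the remaining rows are fixed arbitrarily.*

**Proof.** Compare each $D^c$ with $D^\top$ using (1). The average is at most $e^{L/2}(2^{-L}+hL\delta)\le1/4+1/4$. Q.E.D.

## 5 TOP-1 QUERY

We first convert an ADP mechanism for a top-1 query into a DP mechanism. We then show that the conversion is optimal.

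### 5.1 From ADP to DP

**Theorem 4.** *Let $\epsilon n\ge2$. If a top-1 query on any universe has an $\epsilon$-ADP mechanism $m$ with error $\alpha$, then it has an $\epsilon$-DP mechanism with error at most $12\sqrt{\alpha n}+4\epsilon n$.*

**Proof.** Put $t=\lfloor\epsilon n/2\rfloor$ and $j=\lfloor\sqrt{\alpha/n}/\epsilon\rfloor+1$. Then
$$t\ge\epsilon n/4,\qquad\sqrt{\alpha/n}<j\epsilon\le\sqrt{\alpha/n}+\epsilon.$$
If $j\epsilon>\ln2$, the claimed bound exceeds $n$, and a constant output suffices. Otherwise $jt\le n$, and we use Algorithm 1.

> **Algorithm 1: Symmetrizing a top-1 mechanism**
>
> 1. Fill $t$ slots independently. Each slot takes the zero record with probability $1/2$, and a uniformly random row of $D$ otherwise.
> 2. Write $j$ copies of each slot, and pad with zero records to $n$ rows.
> 3. Run $m$ on this dataset and return its output $\hat y$.

*Privacy.* Describe the random choices by $\omega\in\{0,1,\dots,n\}^t$, where 0 selects the zero record. Let $p(\omega)$ be their probability and $D_\omega$ the resulting dataset. Fix a row $i$ and an event $S$, and put
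$$V=\sum_{\omega\text{ avoiding }i}p(\omega)\Pr[m(D_\omega)\in S].$$
This quantity does not depend on row $i$, and $\Pr[\hat y\in S]\ge V$.

Given $\omega$, obtain $\omega'$ by replacing every occurrence of $i$ with 0. By ADP, each replaced slot costs a factor of at most $e^{j\epsilon}\le2$. A slot selects $i$ with $1/n$ times the probability that it selects 0. Grouping the choices $\omega$ by $\omega'$ therefore gives
$$\Pr[\hat y\in S]\le(1+2/n)^tV\le e^\epsilon V.$$
This proves $\epsilon$-DP, even for arbitrary replacements of row $i$.

*Accuracy.* Let $z_1,\dots,z_t$ be the records in the slots, and put $\mu_y=\mathbb Eq_y(z_1)=f_y(D)/(2n)$. The guarantee of $m$ implies
$$j\sum_l\mathbb Eq_{\hat y}(z_l)\ge jt\max_y\mu_y-\alpha.$$
One ADP step changes the output distribution by at most $1-e^{-\epsilon}\le\epsilon$ in total variation. So replacing $z_l$ with an independent copy changes it by at most $2j\epsilon$. After this replacement, the output is independent of $z_l$ and has the same marginal distribution as $\hat y$. Hence $\mathbb Eq_{\hat y}(z_l)\le\mathbb E\mu_{\hat y}+2j\epsilon$. The error is thus at most
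$$2n\Big(\frac\alpha{jt}+2j\epsilon\Big)\le\frac{8\alpha}{j\epsilon}+4j\epsilon n\le12\sqrt{\alpha n}+4\epsilon n.$$
Q.E.D.

### 5.2 Tightness

We will ask for a route with few visits. Lemma 2(b) keeps the number of competitive routes small only when the histogram is nearly flat. We therefore add a few other candidates, called *detectors*, one of which beats every route when the histogram is far from flat. The next lemma supplies them. It is a weak form of a known property of random sign polytopes [10, 13], and we include a proof.

**Lemma 4.** *Let $d=\kappa s^2\ge5$ for positive integers $\kappa,s$. There is a set $\Sigma\subseteq\{\pm1\}^d$ with $|\Sigma|\le d^2\,11^\kappa$ such that $\max_{\sigma\in\Sigma}\langle\sigma,z\rangle\ge\|z\|_1/(2s)$ for every $z\in\mathbb R^d$.*

**Proof.** Split the coordinates into $\kappa$ blocks of size $s^2$, and draw $\sigma$ uniformly. For a block $b$, the variable $Y=\langle\sigma_b,z_b\rangle$ is symmetric and satisfies $\mathbb EY^4\le3(\mathbb EY^2)^2$. By the Paley–Zygmund inequality, with probability at least $3/32>1/11$,
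$$Y\ge\|z_b\|_2/2\ge\|z_b\|_1/(2s).$$
The blocks are independent. So the halfspace $\{\sigma:\langle\sigma,z\rangle\ge\|z\|_1/(2s)\}$ contains at least an $11^{-\kappa}$ fraction of the cube.

Halfspaces have VC dimension $d+1$, so they cut out at most $(2^d+1)^{d+1}<e^{d^2}$ subsets of the cube [4]. A sample of $d^2\,11^\kappa$ random sign vectors misses each of the required subsets with probability at most $e^{-d^2}$. Hence some sample meets all of them. Q.E.D.

**Theorem 5.** *There is an absolute constant $C$ with the following property. Let $\epsilon n\ge2$ and $C\ln(\epsilon n)/\epsilon\le\alpha\le n/C$. Then some top-1 query has an $\epsilon$-ADP mechanism with error at most $\alpha$, while every $\epsilon$-DP mechanism for it has error $\Omega(\sqrt{\alpha n}+\epsilon n)$.*

**Proof.** We construct one query for each term and use the query for the larger term. Steps 1–4 treat $\sqrt{\alpha n}$, and Step 5 treats $\epsilon n$.

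*Step 1: the query.* Let $\theta>0$ be a small absolute constant, fixed in Step 3. Put
$$A=2/\tau,\quad\kappa=\lfloor\theta\epsilon\alpha\rfloor,\quad u=\big\lfloor\sqrt{\epsilon n/\kappa}/A\big\rfloor,\quad L=\kappa u,\quad Q=A^2u.$$
Then $d=LQ=\kappa(Au)^2\le\epsilon n$. If $C$ is large enough in terms of $\theta$, we have $\kappa\ge\ln d$ and $u\ge1000$.

Take $\Sigma$ from Lemma 4 with $s=Au$, so that $|\Sigma|\le e^{5\kappa}$. Let $G$ consist of the routes $c$ satisfying
$$|\langle\sigma,\mathbf 1_c-\mathbf 1/Q\rangle|\le L/8\quad\text{for all }\sigma\in\Sigma.\tag{5}$$
By Hoeffding's inequality, the fraction of routes outside $G$ is at most $2e^{5\kappa-L/128}\le1/2$. Take $\mathcal C\subseteq G$ from Lemma 2.

For a histogram $x$, let $\bar x=\|x\|_1/d$ and $\Phi=\|x-\bar x\mathbf 1\|_1$. The candidates are $\Sigma\cup\mathcal C\cup\{\bot\}$, with scores
$$s_\sigma=\langle\sigma,x-\bar x\mathbf 1\rangle,\qquad s_c=\frac{\bar xL}2-x(c),\qquad s_\bot=0.$$
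These are linear in $x$, with coefficients in $[-2,2]$. Therefore $f_y=(s_y+2\|x\|_1)/4$ defines a top-1 query, and its error is one quarter of the loss in score.

*Step 2: the ADP mechanism.* Use Definition 3 with $\pi_\sigma=0$ and
$$\pi_c=4Q(-s_c)_++\big(\Phi-\tau\|x\|_1+L/\eta\big)_+.$$
Condition (C1) is immediate. Adding a record changes $s_c$ by $1/(2Q)$ or by $1/(2Q)-1$. So the first term of $\pi_c$ changes by an amount in $[-2,4Q]$, and it stays zero if $s_c(x)\ge1$. Since $\Phi$ changes by at most 2, the second term changes by at most 3. Hence (C2) holds with $B=4Q$.

For (C3), we show that all but $2Q$ routes have $\pi_c\ge L/\eta$. If $\Phi\ge\tau\|x\|_1$, this holds for every route. Otherwise Lemma 2(b) applies with $h=\bar x$, so all but $2Q$ routes have $s_c<-\bar xL/4$. For these routes, the first term of $\pi_c$ is at least $\|x\|_1$, and the second is at least $L/\eta-\tau\|x\|_1$. This proves the claim. Since $2^Le^{-L}\le1$, (C3) holds with $J=|\Sigma|+2Q+1$. As $Q\le d\le e^\kappa$, we have $\ln(3BJ)=O(\kappa)$.

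*Step 3: its accuracy.* We claim that $s^*\ge\max_ys_y-\kappa/\eta$. This is clear if a detector or $\bot$ has the largest score, because they have no penalty. Otherwise a route $c$ has the largest score, and Lemma 4 gives
$$0\le\frac\Phi{2Au}\le s_c\le\frac{\|x\|_1}{2A^2u}.$$
In particular, $\Phi\le\|x\|_1/A$, so $\Phi-\tau\|x\|_1\le-\|x\|_1/A$. If $\|x\|_1\ge AL/\eta$, then $\pi_c=0$ and $s^*=s_c$. If not, then $s_c\le\kappa/(2A\eta)$, while $s^*\ge0$. This proves the claim.

By (4), the error is $O(\kappa/\epsilon)$ on every dataset, with a constant independent of $\theta$ and $C$. Choose $\theta$ so that it is at most $\alpha$.

*Step 4: the DP lower bound.* Put $h=\lfloor1/(2\epsilon)\rfloor$, so that $hd\le n$. On $D^c$, we have
$$s_c=hL(1-1/Q)/2\ge3hL/8.$$
Every other route has score at most 0 by Lemma 2(a). Every detector has score at most $hL/8$ by (5). Thus any output other than $c$ loses at least $hL/4$ in score. By Lemma 3, an $\epsilon$-DP mechanism fails to output $c$ with probability at least $1/2$ for some $c$. Its error is at least
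$$hL/32=\Omega(\kappa u/\epsilon)=\Omega\big(\sqrt{\kappa n/\epsilon}\big)=\Omega(\sqrt{\alpha n}).$$

*Step 5: the term $\epsilon n$.* Take $2n$ locations and $k=\lfloor\epsilon n/2\rfloor$. A candidate is a set of $k$ locations, and its count is the number of visits outside the set.

In the spirit of [14], output a uniformly random set of $k$ unvisited locations. This has error zero. If there are $U\ge n$ unvisited locations, adding a record multiplies the probability of an output by at most
$$\binom Uk\Big/\binom{U-1}k=\frac U{U-k}\le\frac1{1-\epsilon/2}\le e^\epsilon.$$
So the mechanism is $\epsilon$-ADP.

For the lower bound, place each record $i$ independently and uniformly at location $2i-1$ or $2i$. Conditioned on the output of an $\epsilon$-DP mechanism, each location is visited with probability at least $1/(1+e^{2\epsilon})\ge1/4$. The error is therefore at least $k/4\ge\epsilon n/16$. Q.E.D.

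## 6 SENSITIVITY-ONE QUERIES

Every sensitivity-one query can be answered with error at most $n$ by returning its value on the all-zero dataset. We show that DP may be unable to improve on this by more than a constant factor, while ADP is about as accurate as it is for a single count. We then treat $(\epsilon,\delta)$-DP.

In both results, the DP mechanism may use a larger budget $K\epsilon$, for any $1\le K\le1/(2\epsilon)$. The letter $C$ denotes a sufficiently large absolute constant.

### 6.1 Separation from Pure DP

**Theorem 6.** *If $\epsilon n\ge C$, there is a query of sensitivity one in the maximum norm, with one coordinate per location, such that an $\epsilon$-ADP mechanism has error $O(\ln(2K)/\epsilon)$ and every $K\epsilon$-DP mechanism has error $\Omega(n/K)$.*

**Proof.** *The query.* Put
$$h=\Big\lfloor\frac1{2K\epsilon}\Big\rfloor,\quad Q=\Big\lceil\frac{122K}\tau\Big\rceil,\quad L=\Big\lfloor\frac n{hQ}\Big\rfloor,\quad r=\frac{hL}2.$$
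Then $120Kh\ge1/\eta$. Also $hQ=O(1/\epsilon)$, so $L\ge8$. Take $\mathcal C$ from Lemma 2, with $G$ the set of all routes, and define
$$s_c(x)=r-\|x-x^c\|_1,\qquad f(D)=\sum_{c\in\mathcal C}(s_c(x))_+\mathbf 1_c.$$
By Lemma 2(a), distinct histograms $x^c$ are at distance at least $2r$. So at most one score is positive. Coordinate $v$ of $f$ is therefore the maximum of 0 and the scores of the routes through $v$, and $f$ has sensitivity one.

*Selecting a route.* Put $B=480K$ and
$$\pi_c(x)=B\big(x(c)-r\big)_++\big(\|x-h\mathbf 1\|_1-2hL\big)_+.$$
Condition (C1) is immediate. When a record is added, the first term changes by an amount in $[0,B]$, and the second changes by at most 1. If $s_c(x)\ge1$, then $x(c)\le\|x-x^c\|_1\le r-1$, so the first term stays zero. This proves (C2).

If $\|x-h\mathbf 1\|_1>\tau hd$, the second term is at least $120KhL\ge L/\eta$ for every route. Otherwise, by Lemma 2(b), the first term is at least $BhL/4\ge L/\eta$ for all but $2Q$ routes. Hence (C3) holds with $J=2Q+1$.

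If $s_c(x)>0$, then $x(c)<r$ and $\|x-h\mathbf 1\|_1<r+hL$, so $\pi_c(x)=0$. Consequently
$$s^*=\max\{0,\max_cs_c\}=\|f(D)\|_\infty.\tag{6}$$

*The ADP mechanism.* Select $\hat y$ by Definition 3, and draw Laplace noise $\lambda$ of scale $2/\epsilon$. Output 0 if $\hat y=\bot$, and $(s_{\hat y}+\lambda)_+\mathbf 1_{\hat y}$ otherwise. Each of the two steps increases a likelihood by at most $e^{\epsilon/2}$ when a record is added, so the mechanism is $\epsilon$-ADP.

If $s_{\hat y}>0$, the output is within $|\lambda|$ of $f(D)$. Otherwise it is within $|\lambda|+s^*$. In both cases the distance is at most $|\lambda|+s^*-s_{\hat y}$. By (4), the error is at most
$$2/\epsilon+\ln(3BJ)/\eta=O(\ln(2K)/\epsilon).$$

*The DP lower bound.* The answers $f(D^c)=r\mathbf 1_c$ are at mutual distance $r$. Apply Lemma 3 to the open balls of radius $r/2$ around them. Every $K\epsilon$-DP mechanism has error at least $r/4\ge n/(16Q)=\Omega(n/K)$. Q.E.D.

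*Remark.* The ADP guarantees here and in Steps 1–3 of Theorem 5 hold for histograms of every size. Adding rows until (2) holds therefore leaves the errors unchanged. The contrast with Theorem 1 comes from the type of query, and not from its condition on $n$.

### 6.2 Separation from Approximate DP

Lemma 3 tolerates an inverse polynomial $\delta$ only when routes have logarithmic length. We therefore use many short instances and combine them in one query.

**Theorem 7.** *Let $n\ge2$, $\epsilon n\ge CK\ln n$, and $\delta\le n^{-CK}$. There is a query of sensitivity one in the $\ell_1$ norm such that an $\epsilon$-ADP mechanism has error at most $6/\epsilon$, while every $(K\epsilon,\delta)$-DP mechanism has error $\Omega(\sqrt{n/\epsilon}/K)$.*

**Proof.** *The query.* Use the routes, scores, and penalties from Theorem 6, but with $L=\lceil C_1K\ln n\rceil$ and $r=hL/2$. The proofs of (C1)–(C3) and of $s^*=\max\{0,\max_cs_c\}$ do not depend on $L$. We have $\eta r/2\ge L/(480K)$ and $BJ=O(K^2)=O(n^2)$. So a large absolute constant $C_1$ gives $L\ge8$ and
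$$3BJe^{-\eta r/2}\le1/n.\tag{7}$$
For $C$ large enough in terms of $C_1$, we also have $\delta\le e^{-L/2}/(4n)$ and $M=\lfloor n/(hLQ)\rfloor\ge1$.

Take $M$ disjoint *districts*, each with $LQ$ locations, and write $x_{[i]}$ for the histogram in district $i$. For $y\in\mathcal C^M$, let $x^y$ equal $x^{y_i}$ in district $i$, and let $D^y$ be the corresponding dataset. Put
$$\rho_i=\min_c\|x_{[i]}-x^c\|_1,\qquad\rho=\sum_i\rho_i,\qquad R=\sqrt{n/\epsilon},\qquad f(D)=\frac{(R-\rho)_+}{2n}\,x.$$
One record changes $\rho$ by at most 1, and $1\le R\le n$. Hence it changes $f$ by at most $(n+R)/(2n)\le1$.

*The ADP mechanism.* Run the route selection independently in each district, and replace $\bot$ with a fixed route. Call the result $\hat y\in\mathcal C^M$. A record affects only one district, so this step is $(\epsilon/2)$-ADP. Draw Laplace noise $\lambda$ of scale $2/\epsilon$ and output
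$$\frac{(R-\rho+\lambda)_+}{2n}\,x^{\hat y}.$$
The whole mechanism is $\epsilon$-ADP.

Any two histograms $x^c$ are within distance $4r$. If $\rho_i\ge r/2$, it follows that $\|x_{[i]}-x^{\hat y_i}\|_1\le\rho_i+4r\le9\rho_i$. If $\rho_i<r/2$, the nearest route has score above $r/2$, and all other candidates have score at most 0. By (4), (7), and Markov's inequality, the nearest route is then selected except with probability $1/n$. Summing over districts gives
$$\mathbb E\|x-x^{\hat y}\|_1\le9\rho+4rM/n\le9\rho+1.$$
Since $\|x^{\hat y}\|_1\le n$, the error is at most
$$\frac{\mathbb E|\lambda|}2+\frac{(R-\rho)_+(9\rho+1)}{2n}\le\frac1\epsilon+\frac{10R^2}{2n}=\frac6\epsilon.$$

*The DP lower bound.* Draw $y$ uniformly from $\mathcal C^M$. Then $f(D^y)=Rx^y/(2n)$. For a $(K\epsilon,\delta)$-DP mechanism $m$, put $\hat x=2n\,m(D^y)/R$.

Fix a district $i$ and the routes in all other districts. The events $\|\hat x_{[i]}-x^c\|_1<r$ are disjoint over $c$. By Lemma 3, $\|\hat x_{[i]}-x^{y_i}\|_1\ge r$ with probability at least $1/2$. Therefore
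$$\mathbb E\|\hat x-x^y\|_1\ge Mr/2\ge n/(8Q).$$
The error of $m$ is at least $R/(16Q)=\Omega(\sqrt{n/\epsilon}/K)$. Q.E.D.

For the conventional choice $\delta=1/n$, with $\epsilon$ constant and $K=1$, apply the theorem to the first $\lfloor n^{1/C}\rfloor$ rows and ignore the others. The errors are then $O(1)$ under ADP and $n^{\Omega(1)}$ under $(\epsilon,\delta)$-DP.

## 7 CONCLUSION

We determined how much accuracy can be gained by dropping one of the two inequalities of DP. For counting queries on large datasets, the gain is at most a factor of 2, so the constant improvements found in [17] are typical. For top-1 queries, the largest DP error compatible with ADP error $\alpha$ is $\Theta(\sqrt{\alpha n}+\epsilon n)$. For sensitivity-one queries, ADP can reduce the error from $\Theta(n)$ to $O(1/\epsilon)$, and allowing DP an inverse polynomial $\delta$ does not remove all polynomial gaps.

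The separating queries are designed for the proofs. Their constants are large, and we make no claim of computational efficiency. Two questions remain open: whether the gain for counting queries stays constant when $n$ is smaller than (2) requires, and whether $\sqrt n$ is the largest possible gap against $(\epsilon,\delta)$-DP.
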